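# The Sample Complexity of Quantum Boltzmann Machine Learning Is Polylogarithmic in the System Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum Boltzmann machine (QBM) on $n$ qubits is trained by adjusting $m$ Hamiltonian coefficients until its expectation values are within $\epsilon$ of those of a target. Coopmans and Benedetti showed that $\widetilde O(nm^2/\epsilon^4)$ Gibbs states suffice, and other known methods reduce this to $\widetilde O(n/\epsilon^4)$ or $\widetilde O(m/\epsilon^2)$. We prove that $O(\epsilon^{-2}\log m\,\log^2(n/\epsilon))$ Gibbs states suffice for the entire training. The algorithm uses one Gibbs state per iteration, accepts arbitrary bounded Hamiltonian terms, and needs no strong convexity. We also prove lower bounds for learners with black-box access to the terms. The factor $\epsilon^{-2}\log m$ is necessary. For polynomially many terms and $\epsilon$ above a small inverse power of $n$, the whole bound is optimal up to a factor $O((\log\log n)^2)$.

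## Introduction

Many generative models in machine learning are trained by comparing their own samples with the data. When sampling is expensive, the number of model samples largely decides whether training is feasible. This is especially true of quantum models, where each sample requires a new state preparation.

The quantum Boltzmann machine (QBM) [1, 2] represents data by the Gibbs state of a Hamiltonian with $m$ trainable coefficients. Coopmans and Benedetti [3] defined QBM learning as the task of matching the $m$ corresponding expectation values to precision $\epsilon$. Their main theorem shows that, for Pauli terms and no hidden units, stochastic gradient descent (SGD) solves it with $\widetilde O(\delta_0m^2/\epsilon^4)$ Gibbs states. Here $\delta_0$ is the initial excess relative entropy, which is at most $n\log2$ when training starts from the maximally mixed state.

Better bounds follow from two lines of work. The first is matrix multiplicative weights, which needs $O(n/\epsilon^2)$ updates [4, 5]. An unrefereed report by Senge [6] gives $\widetilde O(3^k(1+\delta_0/\epsilon^2)/\epsilon^2)$ Gibbs states for $k$-local Pauli terms. Chen and Gilyén [7] estimate any $m$ bounded observables from $O(\epsilon^{-2}\log m)$ copies of a Gibbs state, so combining their protocol with multiplicative weights gives $\widetilde O(n/\epsilon^4)$ for general terms. The second line is recursive regularization in stochastic convex optimization [8–10]. It controls the Euclidean norm of the gradient and leads to $\widetilde O(m/\epsilon^2)$. A recent analysis with biased Gibbs samplers [11] is also polynomial in $m$. To our knowledge, every earlier bound grows polynomially with $n$ or with $m$ in the worst case.

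In this work we remove the polynomial dependence on both. We train a QBM with $O(\epsilon^{-2}\log m\,\log^2(n/\epsilon))$ Gibbs states, which exceeds the cost of estimating one gradient to precision $\epsilon$ by only a squared logarithm. We then show that this squared logarithm is necessary, up to doubly logarithmic factors, in a black-box model.

As in Ref. [3], we count Gibbs state preparations and do not specify how they are carried out. A single preparation can take exponential time. The problem also differs from Hamiltonian learning [12], which counts copies of an unknown target and asks for its true coefficients. Here the target need not be a Gibbs state.

We first describe the problem and the algorithm, and then state the upper and lower bounds. All proofs are in the Supplementary Notes.

## Methods

The *target* is an $n$-qubit density matrix $\eta$. The *model* is the fully visible QBM

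$$
\rho_\theta=\frac{e^{\mathcal H_\theta}}{\operatorname{Tr}e^{\mathcal H_\theta}},\qquad \mathcal H_\theta=\sum_{i=1}^m\theta_iH_i ,
$$

where the $H_i$ are Hermitian and $\|H_i\|\le1$. They need not be local, orthogonal or commuting. We assume block-encodings of the $H_i$, which are immediate for Pauli operators. For a state $\sigma$ we write $h(\sigma)=(\operatorname{Tr}[\sigma H_i])_{i=1}^m$. Logarithms are natural unless a base is shown.

The data enter through a vector $b\in[-1,1]^m$ with $\|b-h(\eta)\|_\infty\le\xi$. At each iteration one may use $b$ itself, or a fresh mini-batch estimate in $[-1,1]^m$ with mean $b$. Thus $\xi$ measures only systematic error. For unbiased estimates, as assumed in Ref. [3], $\xi=0$.

**Definition 1 (QBM learning problem [3]).** Given the data, the terms $H_i$ and a precision $\epsilon$, find $\theta$ such that, with high probability,

$$
\|h(\rho_\theta)-h(\eta)\|_\infty\le\epsilon. \tag{1}
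$$

The vector in Eq. (1) is the gradient of the relative entropy $S(\eta\|\rho_\theta)=\operatorname{Tr}[\eta(\log\eta-\log\rho_\theta)]$. For an initial point $\theta^0$, put

$$
\delta_0=S(\eta\|\rho_{\theta^0})-\inf_\theta S(\eta\|\rho_\theta).
$$

The infimum need not be attained. Since Eq. (1) concerns the largest entry of the gradient, we work with the smoothed maximum

$$
\Psi(v)=\frac1\beta\log\Big(\frac1m\sum_{i=1}^m\cosh\beta v_i\Big),\qquad
\nabla\Psi(v)_i=\frac{\sinh\beta v_i}{\sum_l\cosh\beta v_l}.
$$

Training has $J$ stages of $T$ iterations. Stage $j=0,\dots,J-1$ has center $\theta^j$ and radius $R_j=2^{-j}R_0$. It starts from $r_0=0$ and repeats the following for $t=1,\dots,T$.

1. Set $\vartheta_t=\theta^j-R_j\nabla\Psi(r_{t-1})$.
2. Prepare one copy of $\rho_{\vartheta_t}$ and measure an estimate $X_t\in[-2,2]^m$ of $h(\rho_{\vartheta_t})$. Subtract $b$, or its mini-batch estimate, to obtain the stochastic gradient $\hat g_t$.
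3. Set $r_t=\frac{t-1}{t+1}\,r_{t-1}+\frac{2}{t+1}\,\hat g_t$.

The next center is

$$
\theta^{j+1}=\sum_{t=1}^Tp_t\vartheta_t,\qquad p_t=\frac{2t}{T(T+1)},
$$

and the output is $\theta^J$.

Each stage is a form of dual averaging [13, 14]. Moving the center while strengthening the regularization is the idea behind Refs. [8–10], and Ref. [15] develops a deterministic version for $\ell_p$ norms. That one Gibbs state can supply a bounded estimate of every observable is due to Chen and Gilyén [7]; see also Ref. [16]. Supplementary Note 2 proves an elementary approximate version, which is enough for step 2.

## Results

### Sample complexity

Our main result is the following.

**Theorem 1 (QBM training).** *Let $\epsilon,\nu\in(0,1)$ and $\Delta\ge\max\{\delta_0,\epsilon^2\}$. Run the algorithm with*

$$
R_0=\frac{6\Delta}{\epsilon},\quad
\beta=\frac{6\log 2m}{\epsilon},\quad
J=\Big\lceil\log_2\frac{18\Delta}{\epsilon^2}\Big\rceil,\quad
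T=\Big\lceil\frac{144^2J}{\epsilon^2}\log\frac{2m}{\nu}\Big\rceil .
$$

*With probability at least $1-\nu$, the output satisfies*

$$
\|h(\rho_{\theta^J})-h(\eta)\|_\infty\le\epsilon+2\xi .
$$

*The total number of Gibbs state preparations is*

$$
N=JT\in O\Big(\frac{1}{\epsilon^2}\,\log\frac{2m}{\nu}\,\log^2\frac{2\Delta}{\epsilon^2}\Big). \tag{2}
$$

*Each preparation may have trace-norm error $\epsilon/(100J)$. All parameter vectors used lie within $\ell_1$ distance $12\Delta/\epsilon$ of $\theta^0$. The remaining cost, in gates and uses of the block-encodings, is polynomial in $n$, $m$, $\Delta$, $\|\theta^0\|_1$, $1/\epsilon$ and $\log(1/\nu)$. For $k$-local Pauli terms, the same guarantee holds with $3^kN$ preparations and single-qubit measurements.*

For $\theta^0=0$ we may take $\Delta=n$. At fixed precision, a QBM with polynomially many terms is then trained with $O(\log^3n)$ Gibbs states. The bound also has the $\epsilon^{-2}$ scaling, up to logarithms, that Ref. [3] obtains only under strong convexity. Moreover, the guarantee of Ref. [3] concerns the best iterate in expectation, whereas Theorem 1 concerns the returned model and holds with high probability.

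The proof is in Supplementary Note 3. It follows the potential

$$
\Phi_R(\theta)=\min_\sigma\Big\{\Psi(h(\sigma)-b)+\frac1R\,S(\sigma\|\rho_\theta)\Big\}, \tag{3}
$$

where $\sigma$ ranges over all states. A value $O(\epsilon)$ means that some state fits the data and lies within relative entropy $O(\epsilon R)$ of the model. This holds initially because $R_0$ is large. When $R$ has fallen to order $\epsilon$, Pinsker's inequality shows that the model itself fits the data. A stage halves $R$ and raises the potential by $O(\beta/T)$ on average, whatever the value of $R$. The initial distance to the solution therefore matters only through the number of halvings.

### Optimality

A learner with explicit $H_i$ and unlimited time can compute $\rho_\theta$ and needs no samples. To prove lower bounds we limit its access to the terms, as Ref. [7] does for estimation.

**Definition 2 (Black-box learner).** The $H_i$ are unknown diagonal operators, given by a quantum oracle that evaluates $y\mapsto(\langle y|H_i|y\rangle)_{i=1}^m$ on $y\in\{0,1\}^n$. The learner is told $h(\eta)$ exactly, and nothing else about $\eta$. It may make $2^{n/10}$ oracle queries, perform arbitrary quantum computation, and request $N$ copies of Gibbs states at adaptively chosen classical parameters.

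Our algorithm fits this model, because for diagonal terms step 2 is a basis measurement followed by one query.

**Theorem 2 (Lower bounds).** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $\epsilon\le1/300$. Suppose a black-box learner satisfies Eq. (1) with probability at least $2/3$ on every instance.*

*(a) If $8\le m\le2^{n/25}$ and $\epsilon\ge2^{-n/25}$, then $N\ge c\,\epsilon^{-2}\log m$.*

*(b) If $m\ge n$ and $\epsilon\ge n^{-1/1000}$, then*

$$
N\ge\frac{c\,\log^3n}{\epsilon^2(\log\log n)^2}.
$$

For $n\le m\le\operatorname{poly}(n)$ and $n^{-1/1000}\le\epsilon\le1/300$, the two theorems determine the black-box sample complexity to be $\epsilon^{-2}\log^3n$, up to a factor $O((\log\log n)^2)$. In this range, training needs asymptotically more Gibbs states than estimating all expectation values of a fixed model.

The proof is in Supplementary Note 4. Lower bounds for generic noisy gradients [10] do not apply, since the noise in a Gibbs sample is fixed by the loss function and cannot be chosen by an adversary. For part (b) we build a chain of hidden random directions, in the tradition of Refs. [17–19], in which each sample reveals at most one more direction. A learner could try to stop early by balancing the configurations it has already seen. We choose the degeneracies so that any such balance makes a configuration at the end of the chain nearly optimal, which a learner that is still partway along the chain cannot achieve.

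## Conclusions

We have shown that QBM learning needs a number of Gibbs states that is polylogarithmic in the size of the model and nearly quadratic in $1/\epsilon$. Pre-training, as proposed in Ref. [3], can be combined with our algorithm through $\theta^0$, although its effect on our bound is only logarithmic.

These results have limits. The algorithm visits Hamiltonians of norm up to $O(n/\epsilon)$, the same worst-case order as multiplicative weights, and it may do so from the first stage. Fewer preparations therefore need not mean a shorter running time. We have not optimized the constants or tested the method numerically. The lower bounds concern black-box terms. They do not cover explicit Pauli families or coherent access to a preparation circuit.

It remains open to close the $(\log\log n)^2$ gap, and to decide whether the logarithms of $1/\epsilon$ in Eq. (2) are needed at very high precision.

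---

# Supplementary Information

## Supplementary Note 1: Mathematical preliminaries

### Relative entropy

Substituting $\log\rho_\theta=\mathcal H_\theta-\log\operatorname{Tr}e^{\mathcal H_\theta}$ shows that, for every state $\sigma$,

$$
S(\sigma\|\rho_\theta)=S(\sigma\|\rho_{\theta'})+S(\rho_{\theta'}\|\rho_\theta)+(\theta'-\theta)\cdot\big(h(\sigma)-h(\rho_{\theta'})\big). \tag{4}
$$

Taking $\sigma=\rho_\theta$ and using $S\ge0$ gives

$$
S(\rho_{\theta'}\|\rho_\theta)\le(\theta-\theta')\cdot\big(h(\rho_\theta)-h(\rho_{\theta'})\big). \tag{5}
$$

We also use the convexity of $\theta\mapsto S(\sigma\|\rho_\theta)$ [3] and Pinsker's inequality, $\|\sigma-\rho\|_1\le\sqrt{2S(\sigma\|\rho)}$.

### The smoothed maximum

The definition of $\Psi$ gives

$$
\Psi(v)\le\|v\|_\infty\le\Psi(v)+\frac{\log2m}{\beta},\qquad\|\nabla\Psi(v)\|_1\le1. \tag{6}
$$

The second derivative of $\Psi$ in a direction $u$ is $\beta$ times the variance of a random variable with values $\pm u_i$. Hence $\Psi$ is convex, and

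$$
\Psi(v+u)\le\Psi(v)+\nabla\Psi(v)\cdot u+\tfrac\beta2\|u\|_\infty^2. \tag{7}
$$

### Probability inequalities

*Azuma–Hoeffding.* If each martingale difference $Z_i$ lies, given the past, in an interval of length $l_i$, then $\Pr[\sum_iZ_i\ge y]\le\exp(-2y^2/\sum_il_i^2)$ for $y\ge0$.

*Talagrand* [20]. If $F$ is convex and $\lambda$-Lipschitz in the Euclidean norm, and $u$ is a vector of independent uniform signs, then $\Pr[|F(u)-\mathbb EF(u)|\ge y]\le c_1e^{-c_2y^2/\lambda^2}$ for absolute constants $c_1,c_2>0$.

*Paley–Zygmund.* For such $u$ and any real vector $q$, we have $\mathbb E(q\cdot u)^4\le3\|q\|_2^4$. The Paley–Zygmund inequality and symmetry then give

$$
\Pr\big[q\cdot u\ge\|q\|_2/2\big]\ge3/32>1/11. \tag{8}
$$

## Supplementary Note 2: Measuring all terms on one Gibbs state

**Lemma 1.** *For every $\theta$ and $\zeta\in(0,1)$, there is a measurement on one copy of $\rho_\theta$ with outcome $X\in[-2,2]^m$ such that $\|\mathbb EX-h(\rho_\theta)\|_\infty\le\zeta$. Its cost is polynomial in $n$, $m$, $\|\theta\|_1$ and $1/\zeta$. For $k$-local Pauli terms, single-qubit measurements on $3^k$ copies give such an $X$ with no bias.*

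*Proof.* Write $\mathcal H=\mathcal H_\theta$ and $\rho=\rho_\theta$. Put $\tau=8m/\zeta^2$ and

$$
A_i=\frac1\tau\int_0^\tau e^{\mathrm is\mathcal H}H_ie^{-\mathrm is\mathcal H}\,ds,\qquad
M_{i,\pm}=\sqrt{\frac{I\pm A_i/2}{2}} .
$$

Then $\|A_i\|\le1$ and $\operatorname{Tr}[\rho A_i]=\operatorname{Tr}[\rho H_i]$. The commutator $[\mathcal H,A_i]$ is the average of a derivative, so its norm is at most $2/\tau$. The binomial series gives

$$
\|[\mathcal H,M_{i,\pm}]\|\le\frac1{\sqrt2\,\tau}\sum_{l\ge1}l\left|\binom{1/2}{l}\right|2^{-(l-1)}=\frac1{2\tau}.
$$

Apply the measurements with Kraus operators $M_{i,\pm}$ in the order $i=1,\dots,m$, and record $X_i=\pm2$. Averaged over its outcome, the $i$th measurement is the unital, self-adjoint channel $\mathcal N_i(\sigma)=\sum_\pm M_{i,\pm}\sigma M_{i,\pm}$. A unital channel does not decrease the von Neumann entropy $S(\sigma)$. This one changes the energy by at most

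$$
\|\mathcal N_i(\mathcal H)-\mathcal H\|=\Big\|\sum_\pm M_{i,\pm}[\mathcal H,M_{i,\pm}]\Big\|\le\frac1\tau .
$$

The averaged state $\sigma_i$ just before the $i$th measurement therefore satisfies

$$
S(\sigma_i\|\rho)=S(\rho)-S(\sigma_i)+\operatorname{Tr}[(\rho-\sigma_i)\mathcal H]\le m/\tau .
$$

Since $\mathbb EX_i=\operatorname{Tr}[\sigma_iA_i]$, Pinsker's inequality bounds the bias by $\sqrt{2m/\tau}=\zeta/2$.

To implement the measurement, append a qubit in $|0\rangle$, apply $\exp(-\tfrac{\mathrm i}2\arccos(A_i/2)\otimes\sigma^y)$, and measure that qubit. The integrand defining $A_i$ is $2\|\theta\|_1$-Lipschitz, so a Riemann sum with polynomially many nodes approximates it. The power series of $\arccos$ converges geometrically on $[-1/2,1/2]$. Linear combinations and products of block-encodings, together with Hamiltonian simulation [21], thus implement the whole sequence at polynomial cost with additional bias at most $\zeta/2$.

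For $k$-local Pauli terms, measure every qubit of $3^k$ copies in an independent random Pauli basis, as in Ref. [22]. With a known probability $\pi_i\ge1-1/e$, the bases on at least one copy agree with $H_i$ on its support. In that case let $X_i$ be the eigenvalue of $H_i$ read from the first such copy, divided by $\pi_i$. Otherwise let $X_i=0$. Then $|X_i|\le2$ and $\mathbb EX_i=\operatorname{Tr}[\rho H_i]$. ∎

## Supplementary Note 3: Convergence of the training algorithm

Write $g(\theta)=h(\rho_\theta)-b$. We use Lemma 1 with bias $\epsilon/(48J)$. The preparation error allowed in Theorem 1 adds at most $\epsilon/(50J)$. Hence

$$
\|\hat g_t\|_\infty\le3,\qquad
\big\|\mathbb E[\hat g_t\mid\text{past}]-g(\vartheta_t)\big\|_\infty\le\zeta:=\frac{\epsilon}{24J}. \tag{9}
$$

### Properties of the potential

**Lemma 2.** *The minimum in Eq. (3) is attained at a Gibbs state $\rho_{\theta^*}$, where*

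$$
\theta^*=\theta-Rw^*,\qquad w^*=\nabla\Psi(g^*),\qquad g^*=g(\theta^*).
$$

*Moreover,*

$$
\Phi_R(\theta^0)\le\xi+\frac{\delta_0}R,\qquad
\|g(\theta)\|_\infty\le\Phi_R(\theta)+\frac{\log2m}\beta+\frac R2. \tag{10}
$$

*Proof.* The objective is continuous on the compact set of states, so it has a minimizer $\sigma^*$. Put $g^*=h(\sigma^*)-b$ and $w^*=\nabla\Psi(g^*)$. The first term of the objective is differentiable and the second is convex. By first-order optimality, $\sigma^*$ also minimizes

$$
w^*\cdot h(\sigma)+\frac1RS(\sigma\|\rho_\theta)=\frac1RS(\sigma\|\rho_{\theta-Rw^*})+\text{const}.
$$

Thus $\sigma^*=\rho_{\theta^*}$.

Equation (4) with $\sigma=\eta$ and $\theta'=\theta^*$ gives

$$
\Phi_R(\theta)=\Psi(g^*)+w^*\cdot\big(h(\eta)-b-g^*\big)+\frac{S(\eta\|\rho_\theta)-S(\eta\|\rho_{\theta^*})}R .
$$

By convexity, the first two terms sum to at most $\Psi(h(\eta)-b)\le\xi$. At $\theta=\theta^0$ the last term is at most $\delta_0/R$. This proves the first bound.

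For the second, let $S^*=S(\rho_{\theta^*}\|\rho_\theta)$. Pinsker's inequality gives

$$
\|g(\theta)\|_\infty\le\|g^*\|_\infty+\sqrt{2S^*}\le\|g^*\|_\infty+S^*/R+R/2 .
$$

Now apply Eq. (6) to $g^*$. ∎

### One stage

**Lemma 3.** *Consider a stage with center $\theta$, radius $R$ and next center $\theta'$. Take $w^*$ from Lemma 2, and put*

$$
w_t=\nabla\Psi(r_{t-1}),\qquad Z_t=(w_t-w^*)\cdot\big(\hat g_t-\mathbb E[\hat g_t\mid\text{past}]\big).
$$

*Then*

$$
\Phi_{R/2}(\theta')\le\Phi_R(\theta)+\frac{144\beta}T+4\zeta+2\sum_{t=1}^Tp_tZ_t .
$$

*Proof.* The function $B(r)=\Psi(r)-\Psi(g^*)-w^*\cdot(r-g^*)$ is convex and nonnegative. It vanishes at $g^*$, and $\nabla B(r_{t-1})=w_t-w^*$. Put $\alpha_t=2/(t+1)$. Since $\|\hat g_t-r_{t-1}\|_\infty\le6$, Eq. (7) gives

$$
B(r_t)\le B(r_{t-1})+\alpha_t(w_t-w^*)\cdot(\hat g_t-r_{t-1})+18\beta\alpha_t^2 .
$$

We split the inner product into three parts:

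$$
\begin{aligned}
(w_t-w^*)\cdot(g^*-r_{t-1})&\le-B(r_{t-1}),\\
(w_t-w^*)\cdot(g(\vartheta_t)-g^*)&\le-S(\rho_{\theta^*}\|\rho_{\vartheta_t})/R,\\
(w_t-w^*)\cdot(\hat g_t-g(\vartheta_t))&\le Z_t+2\zeta .
\end{aligned}
$$

The first line is the convexity of $B$. The second is Eq. (5), because $\vartheta_t-\theta^*=-R(w_t-w^*)$. The third uses Eq. (9) and $\|w_t-w^*\|_1\le2$. Substituting and multiplying by $t(t+1)/2$, we find

$$
\frac tR\,S(\rho_{\theta^*}\|\rho_{\vartheta_t})\le\frac{t(t-1)}2B(r_{t-1})-\frac{t(t+1)}2B(r_t)+t(Z_t+2\zeta)+36\beta .
$$

Sum over $t$ and divide by $T(T+1)/2$. The terms containing $B$ telescope to a nonpositive number. Convexity of the relative entropy in the parameters then gives

$$
\frac1R\,S(\rho_{\theta^*}\|\rho_{\theta'})\le\sum_tp_tZ_t+2\zeta+\frac{72\beta}T .
$$

Finally, use $\sigma=\rho_{\theta^*}$ as a trial state in $\Phi_{R/2}(\theta')$, and note that $\Psi(g^*)\le\Phi_R(\theta)$. ∎

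### Proof of Theorem 1 in the main text

The vector $w^*$ is determined at the start of its stage. The variables $2p_tZ_t$ from all $J$ stages therefore form one martingale difference sequence. Given the past, each lies in an interval of length $24p_t$, and $\sum_tp_t^2\le2/T$ in each stage. By the Azuma–Hoeffding inequality, their total is at most $24\sqrt{J\log(1/\nu)/T}$ with probability at least $1-\nu$.

On this event, Eq. (10) and $J$ applications of Lemma 3 give

$$
\|g(\theta^J)\|_\infty\le\xi+\frac\Delta{R_0}+\frac{\log2m}\beta+\frac{R_J}2+4J\zeta+\frac{144\beta J}T+24\sqrt{\frac{J\log(1/\nu)}T}.
$$

With the stated parameters, each of the last six terms is at most $\epsilon/6$. Adding $\|b-h(\eta)\|_\infty\le\xi$ proves the error bound.

By Eq. (6), all parameters used in stage $j$, and also $\theta^{j+1}$, lie within $\ell_1$ distance $R_j$ of $\theta^j$. The total displacement is at most $2R_0=12\Delta/\epsilon$. The claims about cost and about local Pauli terms now follow from Lemma 1. ∎

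## Supplementary Note 4: Lower bounds for black-box learners

Throughout this note $n$ is sufficiently large, and a *solution* is a vector $\theta$ satisfying Eq. (1). We may assume $N\le2^{n/10}$, since otherwise Theorem 2 holds trivially.

### Removing the oracle

All our instances have the following form. There is a known finite set of *types* $\tau$, each with a feature vector $f(\tau)\in[-1,1]^m$ whose first entry is $1$. There is also a *background* type $0$, with $f(0)=0$.

A hidden random parameter $z$ determines the size $n_\tau$ of each non-background type. Each size is either zero or at least $2^{n/4}$, and their sum is at most $2^{n/2}$. The strings in $\{0,1\}^n$ are labeled by types uniformly at random subject to these sizes, and all remaining strings are background. The diagonal entry of $H_i$ at a string of type $\tau$ is $f_i(\tau)$. Unused features are zero.

The target expectations are always $(1,0,\dots,0)$. Hence, at a solution, the background has probability at most $\epsilon$. Conditioned on a non-background type, every feature other than the first then has mean at most $2\epsilon$ in absolute value.

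A *type learner* has no oracle. When it requests $\theta$, it receives only a type, drawn with probability proportional to $n_\tau e^{\theta\cdot f(\tau)}$, where we set $n_0=2^n$. The next lemma uses the hybrid argument of Ref. [23], in the manner of Ref. [7].

**Lemma 4.** *A black-box learner with $N\le2^{n/10}$ samples can be replaced by a type learner with $N$ samples whose average success probability is smaller by at most $o(1)$.*

*Proof.* A Gibbs sample is obtained by drawing a type and then a uniform string of that type. Give the learner the type as well. Also give it an oracle for the labeling, two calls to which simulate one original query. We make three changes.

First, draw the string uniformly among those of its type that have not yet been drawn. This changes the output distribution by at most $N^22^{-n/4}$ in total variation.

Second, answer each query with a truncated oracle that labels every string not yet drawn as background. Make this replacement one query at a time, starting with the first. Suppose that all earlier queries are truncated, and condition on $z$ and the record of requests and samples. The learner's state is then independent of the remaining labels, which are uniformly arranged. Each undrawn string is non-background with probability at most $p=2^{n/2}/(2^n-N)$.

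If the query has weight $w$ on such strings, the two oracles produce states at trace distance at most $2\sqrt w$. Since $\mathbb Ew\le p$, one replacement changes the output distribution by at most $2\sqrt p$. All replacements together change it by $O(2^{n/10}2^{-n/4})$.

Third, replace the true background size by $2^n$ when drawing types. This changes the output distribution by at most $N2^{-n/2}$.

In the resulting experiment, each new string is uniform among the undrawn strings, independently of $z$ and of its type. A type learner can thus generate the strings and the truncated oracle itself. Whether its output is a solution depends only on $z$. ∎

### Proof of Theorem 2(a) in the main text

Let $\ell=\lfloor\log_2m\rfloor\ge3$. The types are $x\in\{0,1\}^\ell$. Their features, after the first, are the characters $\chi_y(x)=(-1)^{x\cdot y}$ for $y\ne0$. Let $a\in[10\epsilon,20\epsilon)$ be an integer power of two, let $z\ne0$ be uniform, and set

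$$
n_x=2^{\lfloor n/3\rfloor}\big(1+a\chi_z(x)\big).
$$

A state with equal weight on these types has the required target expectations.

For a given $\theta$, let $\hat\pi(y)$ be the mean of $\chi_y$ under the distribution proportional to $e^{\theta\cdot f(x)}$ on $\{0,1\}^\ell$. These numbers do not depend on $z$. At a solution,

$$
|\hat\pi(y)+a\,\hat\pi(y\oplus z)|\le2\epsilon(1+a)\le3\epsilon\qquad\text{for all }y\ne0 .
$$

Taking $y=z$ gives $|\hat\pi(z)|\ge7\epsilon$. The maximum $W$ of $|\hat\pi(y)|$ over $y\notin\{0,z\}$ satisfies $W\le3\epsilon+aW$, so $W\le6\epsilon$. Thus a solution determines $z$.

For every request, the likelihood ratio between the type distribution for $z$ and the one for $a=0$ is within $4a$ of $1$. Their relative entropy is therefore at most $16a^2$. By the chain rule, the mutual information between $z$ and the transcript of a type learner is at most $16a^2N$. Lemma 4 and Fano's inequality give

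$$
16a^2N\ge\tfrac12\log(2^\ell-1)-\log2=\Omega(\log m).\qquad∎
$$

### A chain of hidden directions

We now construct the instance for part (b). Let $K$ be the largest integer with $8K\log(2K^2)\le(\log n)/200$, and put

$$
A=8\log(2K^2),\quad \ell=\Big\lfloor\frac{\log n}{25}\Big\rfloor,\quad d=\big\lfloor(270\epsilon)^{-2}\big\rfloor,\quad L=\ell d,\quad P=K^2L .
$$

The length of the chain is $P$. It satisfies

$$
P=\Theta\Big(\frac{\log^3n}{\epsilon^2(\log\log n)^2}\Big),\qquad P\le n^{0.003}. \tag{11}
$$

We also set

$$
D=\lfloor\sqrt n\rfloor,\qquad \mu=n^{0.99},\qquad \gamma=n^{0.01},\qquad M_t=n^{0.1}+(P-t)\gamma .
$$

The hidden parameter is a uniformly random matrix $U\in\{\pm1\}^{D\times P}$ with columns $u_1,\dots,u_P$. A *grid vector* is a vector whose entries are multiples of $1/(2n)$. An *atom* is a tuple $(t,s,q,v)$ consisting of:

- a depth $t\in\{1,\dots,P\}$;
- a sign $s$, which must be $+1$ unless $t=P$;
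- a nonnegative grid vector $q\in\mathbb R^P$, supported on $\{1,\dots,t-1\}$, with $\|q\|_1\le K$;
- a grid vector $v\in[-1,1]^D$.

The atom is *present* if

$$
\|v-Uq-s\,u_t/2\|_2\le M_t .
$$

Presence at depth $t$ depends only on $u_1,\dots,u_t$. Writing $q_{\le r}=q_1+\dots+q_r$, we define the *cost*

$$
C(t,q)=\mu e^{AK}\sum_{r=1}^{t-1}e^{-Aq_{\le r}} .
$$

For an atom, each summand contributes at least $\mu$, and the total is at most $n^{0.998}$. The logarithm of the number of atoms is $\Lambda=O(\sqrt n\log n)$.

A type is an atom together with a sign vector $\omega\in\{\pm1\}^D$. Its feature vector is $(1,(v+8\epsilon\omega)/2,0,\dots,0)$. Its size is $\lfloor2^{n/3}e^{-C(t,q)}\rfloor$ if the atom is present, and zero otherwise. These sizes meet the requirements of Lemma 4. The two atoms $(P,s,0,su_P/2)$ are present. Mixing them equally, with opposite vectors $\omega$, gives the target expectations.

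For a parameter vector $\theta$, write $x=(\theta_2,\dots,\theta_{D+1})/2$. The *score* of a present atom is $x\cdot v-C(t,q)$, and $V(x)$ denotes the largest score. Conditioned on a non-background type, the probability of a present atom is proportional to $e^{\text{score}}$, up to a factor in $[1/2,1]$ from rounding. Consequently,

$$
\Pr[\text{score}\le V(x)-\mu/2]\le2e^{\Lambda-\mu/2}. \tag{12}
$$

The first lemma shows that a learner cannot skip ahead in the chain.

**Lemma 5.** *Fix $t<P$, the columns $u_1,\dots,u_{t-1}$, and $x\in\mathbb R^D$. With probability at least $1-1/n$ over $u_t,\dots,u_P$, every present atom of depth greater than $t$ has score at most $V(x)-\mu$.*

*Proof.* Fix an admissible triple $(t',s,q)$ with $t'>t$. Let $q^\circ$ be $q$ with all entries from position $t$ onward set to zero. Then $C(t,q^\circ)\le C(t',q)-\mu$. It suffices to show that for every present atom $(t',s,q,v)$ there is a present atom $(t,+1,q^\circ,v^\circ)$ with $x\cdot v^\circ\ge x\cdot v$.

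Put $a=Uq^\circ+u_t/2$ and $a'=Uq+su_{t'}/2$. Call $\lambda$ a *level* if $\lambda=x\cdot v$ for some grid vector $v\in[-1,1]^D$. For each level, let $F_\lambda$ be the Euclidean distance to the convex set $\{v\in[-1,1]^D:x\cdot v\ge\lambda\}$. It is convex and $1$-Lipschitz, and it is nondecreasing in $\lambda$.

The sum $\sum_{r=t}^{t'-1}q_ru_r$ has mean zero and is independent of $u_{t'}$. Also, $su_{t'}$ has the same distribution as $u_t$. Jensen's inequality therefore gives

$$
\mathbb EF_\lambda(a')\ge\mathbb EF_\lambda(a).
$$

Let $\lambda_1$ be the largest level with $\mathbb EF_\lambda(a)\le M_t-\gamma/2$, and let $\lambda_2$ be the smallest level for which this inequality fails. Both $F_\lambda(a)$ and $F_\lambda(a')$ are convex, $(K+1)$-Lipschitz functions of the random signs. By Talagrand's inequality, except with probability $\exp(-\Omega(\gamma^2/K^2))$,

$$
F_{\lambda_1}(a)\le M_t-\gamma/4,\qquad F_{\lambda_2}(a')\ge M_t-3\gamma/4>M_{t'} .
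$$

If one of the two levels does not exist, we omit its inequality.

Suppose that $(t',s,q,v)$ is present. If $\lambda_2$ exists, the second inequality forces $x\cdot v<\lambda_2$. In either case $\lambda_1$ exists and $x\cdot v\le\lambda_1$. By the first inequality, some point of the cube within distance $M_t-\gamma/4$ of $a$ has inner product at least $\lambda_1$ with $x$. Round each coordinate of this point to the grid, in a direction that does not decrease the inner product. The point moves by at most $\sqrt D/(2n)<\gamma/4$, and the result is the required $v^\circ$.

There are $\exp(O(P\log n))$ triples $(t',s,q)$, and $P\log n=o(\gamma^2/K^2)$. A union bound completes the proof. ∎

### Solutions reach the end of the chain

We first show that a nonnegative combination of the columns can be small only if its coefficients are small. Klein and Young [24] use a related property of random matrices.

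**Lemma 6.** *With probability $1-o(1)$, the matrix $U$ has the following property. Let $q\in\mathbb R^P$ be nonnegative with $\|q\|_1\le K+1$, and suppose that at most $n^{1/4}$ entries of $Uq$ exceed $14\epsilon$. Then any $L$ consecutive entries of $q$ sum to at most $1/8$, and $\|q\|_1\le K/8$.*

*Proof.* Fix $j\in\{1,K\}$, an interval $I$ of $j^2L$ indices, and a nonnegative grid vector $q$ with $\|q\|_1\le K+1$ and $\sum_{r\in I}q_r\ge j/9$. Divide $I$ into $\ell$ blocks of length $j^2d$.

Consider one row of $U$. By Eq. (8), with probability at least $11^{-\ell}/2$, every block $\mathcal B$ contributes at least $\|q_{\mathcal B}\|_2/2\ge\|q_{\mathcal B}\|_1/(2j\sqrt d)$, and the indices outside $I$ contribute a nonnegative amount. That entry of $Uq$ is then at least $1/(18\sqrt d)\ge15\epsilon$.

The rows are independent, and the expected number of such rows is at least $D\,11^{-\ell}/2\ge n^{0.4}$. By the Chernoff bound, there are more than $n^{1/4}$ of them except with probability $e^{-n^{0.4}/8}$. Take a union bound over the $\exp(O(P\log n))$ choices of $j$, $I$ and $q$.

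Now let $q$ be a real vector as in the statement, and suppose that $\sum_{r\in I}q_r>j/8$ for some such $j$ and $I$. Rounding $q$ down to the grid changes this sum, and every entry of $Uq$, by at most $P/(2n)<\min\{\epsilon,1/72\}$. More than $n^{1/4}$ entries of $Uq$ therefore exceed $14\epsilon$, a contradiction. ∎

The next lemma explains the choice of cost. It lets us replace a mixture of atoms by one atom of depth $P$ without increasing the average cost. We write $e_t$ for the $t$th unit vector.

**Lemma 7.** *Let $(t,+1,q,v)$ be a random atom with $t<P$, and put $\bar q=\mathbb E[q+e_t/2]$. If any $L$ consecutive entries of $\bar q$ sum to at most $1/8$, then $C(P,\bar q)\le\mathbb E\,C(t,q)$.*

*Proof.* Put

$$
\varphi(y)=e^{-Ay},\qquad Y_r=q_{\le r}+\tfrac12\mathbf 1[r\ge t],\qquad Q_r=\bar q_{\le r}=\mathbb EY_r .
$$

Let $y=\|q\|_1$, so that $Y_r\le y$ for $r<t$ and $Y_r=y+1/2$ for $r\ge t$. By convexity,

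$$
G_r=\varphi(Y_r)-\varphi(Q_r)-\varphi'(Q_r)(Y_r-Q_r)\ge0 .
$$

Since $\mathbb EG_r=\mathbb E\varphi(Y_r)-\varphi(Q_r)$, we have

$$
\sum_{r<P}\varphi(Q_r)=\mathbb E\Big[\sum_{r<t}\varphi(q_{\le r})+(P-t)\varphi(y+\tfrac12)-\sum_{r<P}G_r\Big].
$$

It is thus enough to prove that $\sum_{r<P}G_r\ge(P-t)\varphi(y+1/2)$ for every outcome.

Call an index $r$ *useful* if $|Y_r-Q_r|\ge1/8$ and $\min\{Y_r,Q_r\}\le y+3/8$. For a useful index, put $w=A|Y_r-Q_r|\ge2$. If $Y_r>Q_r$, then $G_r=\varphi(Q_r)(e^{-w}-1+w)$. Otherwise $G_r=\varphi(Y_r)(1-(1+w)e^{-w})$. In both cases,

$$
G_r\ge\tfrac12\varphi(y+\tfrac38)=\tfrac12e^{A/8}\varphi(y+\tfrac12)=K^2\varphi(y+\tfrac12).
$$

It remains to count the useful indices.

- If $Q_t\le y+1/4$, then $Q_r\le y+3/8$ for $t\le r<\min\{t+L,P\}$. All these indices are useful.
- If $Q_t>y+1/4$, then $t>L$, because $Q_L\le1/8$. For $t-L\le r<t$ we have $Q_r>y+1/8$ and $Y_r\le y$. These $L$ indices are useful.

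There are therefore at least $\min\{L,P-t\}\ge(P-t)/K^2$ useful indices, which proves the claim. ∎

**Lemma 8.** *Suppose that $U$ has the property in Lemma 6 and that $\theta$ is a solution. Then some present atom of depth $P$ has score greater than $V(x)-\mu/2$.*

*Proof.* We first bound $x$. Consider the convex function

$$
F(x)=\log\sum_{\tau\ne0}n_\tau e^{x\cdot(v+8\epsilon\omega)} .
$$

Its gradient is the mean of $v+8\epsilon\omega$ conditioned on a non-background type. At a solution, $\|\nabla F(x)\|_\infty\le4\epsilon$. We have $F(0)\le n$, and the two atoms $(P,s,0,su_P/2)$ show that $F(x)\ge8\epsilon\|x\|_1$. Hence

$$
4\epsilon\|x\|_1\ge x\cdot\nabla F(x)\ge F(x)-F(0)\ge8\epsilon\|x\|_1-n ,
$$

so $\|x\|_1\le n^{1.001}$. The gradient bound also shows that the conditional mean of $v$ has entries at most $12\epsilon$ in absolute value.

Suppose that the conclusion fails. By Eq. (12), atoms of depth $P$ then have total probability less than $\epsilon/2$. Draw an atom from the Gibbs distribution conditioned on $t<P$, and put $\bar v=\mathbb Ev$ and $\bar q=\mathbb E[q+e_t/2]$. Then

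$$
\|\bar v\|_\infty\le13\epsilon,\qquad
\|\bar v-U\bar q\|_2\le M_0\le2n^{0.1},\qquad
x\cdot\bar v-\mathbb E\,C(t,q)\ge V(x)-\Lambda-1 .
$$

The last inequality holds because the mean log-weight of a Gibbs distribution is its log-partition function minus its entropy, and the entropy is at most $\Lambda$.

At most $4n^{0.2}/\epsilon^2\le n^{1/4}$ entries of $\bar v-U\bar q$ exceed $\epsilon$ in absolute value. Lemma 6 thus applies to $\bar q$. Together with Lemma 7, it gives

$$
\|\bar q\|_1\le K/8,\qquad C(P,\bar q)\le\mathbb E\,C(t,q).
$$

Choose the sign $s$ so that $s\,x\cdot u_P\ge0$. With $\kappa=n^{-0.08}$, define

$$
v'=(1-\kappa)\bar v+\kappa\,U\bar q+s\,u_P/2 .
$$

This point lies in the cube, since $13\epsilon+\kappa K+1/2\le1$. Because $\kappa M_0\ge n^{0.02}\ge P\gamma+1$, we have

$$
\|v'-U\bar q-su_P/2\|_2\le(1-\kappa)M_0\le M_P-1 .
$$

We also have

$$
x\cdot v'\ge x\cdot\bar v-\kappa(K+1)\|x\|_1\ge x\cdot\bar v-n^{0.93}.
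$$

Round $\bar q$ up to a grid vector $q^*$. This does not increase the cost, and $q^*$ is supported on $\{1,\dots,P-1\}$ with $\|q^*\|_1\le K$. Round $v'$ to a grid vector $v^*$ in the cube with $x\cdot v^*\ge x\cdot v'$. The two roundings change the distance above by at most $\sqrt D(P+1)/(2n)<1$.

The atom $(P,s,q^*,v^*)$ is therefore present. Its score is at least

$$
V(x)-\Lambda-1-n^{0.93}>V(x)-\mu/2 ,
$$

which contradicts our assumption. ∎

### Proof of Theorem 2(b) in the main text

Consider a type learner that uses $P-2$ samples. In a modified experiment, answer its $t$th request from the type distribution restricted to the background and to atoms of depth at most $t$. The $t$th request then depends only on $u_1,\dots,u_{t-1}$ and on independent randomness. We regard the output as request number $P-1$.

Apply Lemma 5 to each request. With probability at least $1-P/n$, its conclusion holds for all $P-1$ of them. Whenever it holds for a request, Eq. (12) shows that the restricted and unrestricted distributions differ by at most $2e^{\Lambda-\mu/2}$ in total variation. The modified and original experiments can therefore be coupled so that they agree with probability $1-o(1)$.

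For the output, the conclusion of Lemma 5 says that every present atom of depth $P$ has score at most $V(x)-\mu$. By Lemmas 6 and 8, the output is then a solution with probability $o(1)$. Lemma 4 gives the same conclusion for every black-box learner with at most $P-2$ samples. Success probability $2/3$ thus requires $N\ge P-1$, and Eq. (11) completes the proof. ∎
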